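## A SQUARE-ROOT COOLING THRESHOLD FOR SIMULATED ANNEALING WITH AVERAGING

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Simulated annealing with averaging compares solutions by the means of all observations collected at them so far. For finite problems with independent Gaussian noise, we study the time until it first simulates an optimal solution. For two sampling rules, we characterize the nonincreasing cooling schedules under which this time is polynomial on every problem that is flat outside its optimal set. For $T_n=n^{-a}$ the condition is $a<1/2$. When $a>1/2$ and the sample size is constant, averaging can take doubly exponential time on problems that the same method solves in quadratic time if it discards old observations. We also analyze a flat path of length $2L$ on which every second solution is noisy. Under geometric cooling, the logarithm of the search time divided by $\sqrt L$ has an explicit Brownian limit law. At the constant temperature $L^{-b}$, $b>0$, the search time is $L^{\max\{2+b,\,3/2+2b\}+o(1)}$. Without averaging it is $O(L^2)$.

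### 1 INTRODUCTION

Consider the problem

$$\max_{\theta\in\Theta}f(\theta),\tag{1}$$

where $\Theta$ is finite and $f(\theta)$ can be observed only with simulation noise. Let $\Theta^*$ be the set of optimal solutions. A search method that returns to a solution can either estimate its value afresh or average everything it has seen there. Averaging gives better estimates for the same number of observations. We ask whether it also gives a faster search.

Hajek (1988) determined when noiseless simulated annealing (SA) converges. Gelfand and Mitter (1989) and Gutjahr and Pflug (1996) treated fresh samples of increasing accuracy, and Bouttier and Gavra (2019) obtained rates in that setting. SA with averaging was analyzed by Fox and Heine (1995) and by Prudius and Andradóttir (2005, 2012), who gave conditions for convergence under slow cooling. Shah (2020) bounded the regret of a version with logarithmic cooling and added exploration. These are sufficient conditions and upper bounds. We know of no result showing what averaging can cost.

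Our starting point is the numerical example of Prudius and Andradóttir (2005). It has a wide flat valley, and it compares one algorithm that averages with one that does not. On a flat region, the noiseless method is a random walk at every temperature. With equal variances, the method with fresh samples is a lazy version of that walk. We show that the method with averaging behaves very differently. Its errors tend to zero, but their ordering changes more and more slowly, and the search can be trapped by that ordering.

Let $\tau$ be the first iteration in which an optimal solution is simulated. Under Gaussian noise we prove the following.

- For two sampling rules, $\tau$ is polynomial on all problems that are flat outside $\Theta^*$ if and only if $\max_{k\le n}kT_k^2$ grows at least like a positive power of $n$ (Theorem 4). This constraint on the cooling schedule $\{T_n\}$ has nothing to do with the depth of local optima.
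- Suppose $T_n=O(n^{-a})$ with $a>1/2$. With a constant sample size, $\tau$ can be doubly exponential in $|\Theta|$ (Theorem 2). If sample sizes are instead equalized, $\tau$ is exponential in the radius of the flat region on every graph of bounded degree (Theorem 3). Both results use equal variances.
- On a flat path with alternating noisy and exact solutions and a constant sample size, we find the limit law of $\log\tau$ under fast cooling. We also find the exponent of $\tau$ at constant, polynomially small temperatures (Theorem 5).

Logarithmic schedules lie on the safe side of the threshold, so these results agree with the convergence theorems above. Geometric cooling and greedy search lie on the other side.

Theorem 2 exploits a form of the optimizer's curse (Smith and Winkler 2006). Stored or frozen errors are known to slow down evolutionary algorithms in some settings (Lengler, Schiller, and Sieberling 2024) and to help them in others (Antipov and Doerr 2025). In our setting, every estimate is updated whenever it is used. Theorem 5 follows the Ray–Knight method of Kesten, Kozlov, and Spitzer (1975) and Tóth (1995); see Kosygina et al. (2026) for recent work on self-interacting walks. The scaling in Theorem 5(a) is that of Sinai's (1982) walk, although there is no fixed random environment here.

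Section 2 defines the algorithm and gives an upper bound. Section 3 proves the lower bounds and the threshold. Section 4 treats the path, and Section 5 concludes.

### 2 A SIMULATED ANNEALING ALGORITHM WITH AVERAGING

The following assumptions hold throughout.

**Assumption 1** *Candidates are generated by an irreducible transition matrix $Q$ on the finite set $\Theta$, and the starting point $\theta_0$ is not optimal.*

**Assumption 2** *The $i$th observation at $\theta$ is $f(\theta)+\sigma_\theta Z_i(\theta)$, where the $Z_i(\theta)$ are independent standard normal variables. We write $\sigma=\max_\theta\sigma_\theta$.*

**Assumption 3** *The schedule satisfies $\infty>T_1\ge T_2\ge\dots\ge0$.*

The next method is Algorithm 2 of Prudius and Andradóttir (2005), with a fixed $Q$ and without their finite-precision assumption. The number of observations at $\theta$ after $n$ iterations is $C_n(\theta)$, and their average is $\hat f_n(\theta)$.

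**Algorithm A**

**Step 0:** Let $C_0\equiv0$ and $n=1$.

**Step 1:** Draw a candidate $\theta_n'$ from $Q(\theta_{n-1},\cdot)$.

**Step 2:** For each $\theta\in\{\theta_{n-1},\theta'_n\}$, collect $K_n(\theta)\ge1$ new observations. The number $K_n(\theta)$ may depend on the history so far.

**Step 3:** Draw an independent uniform variable $U_n$ on $(0,1)$. Let $\theta_n=\theta_n'$ if
$$\hat f_n(\theta_n')-\hat f_n(\theta_{n-1})\ge T_n\log U_n,$$
and let $\theta_n=\theta_{n-1}$ otherwise. Increase $n$ by one and return to Step 1.

The *constant rule* is $K_n(\theta)=1$. Any constant batch size reduces to it by rescaling the variances. The *leveling rule* is $K_n(\theta)=n-C_{n-1}(\theta)$, which compares the two solutions on equally many observations. A similar principle is used by Hutter et al. (2009). Under either rule, $n$ iterations use between $n$ and $n|\Theta|$ observations.

Let $\tau=\min\{n:\theta_n'\in\Theta^*\}$. No estimator that chooses among the simulated solutions can be correct before iteration $\tau$.

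A problem is *flat* if $f$ is constant on $\Theta\setminus\Theta^*$. For a flat problem, let $H$ be the least integer such that the chain $Q$ hits $\Theta^*$ within $H$ steps with probability at least $1/2$ from every start. The expected hitting time $g(\theta)$ is then at most $2H$, and it equals $\mathbb E\tau$ for noiseless SA.

The *fresh-sample algorithm* uses in Step 3 only one new observation at each solution. Suppose that the problem is flat and that $\sigma_\theta^2+\sigma_{\theta'}^2$ is the same for all pairs of distinct non-optimal neighbors, as in all our examples. Every move between such neighbors is then accepted with the same probability, which is at least $1/2$. So $g$ has drift at most $-1/2$ until $\tau$, and

$$\mathbb E\tau\le4H\quad\text{for the fresh-sample algorithm, under every schedule.}\tag{2}$$

We write $S_k(\theta)=Z_1(\theta)+\dots+Z_k(\theta)$, and regard $S_k(\theta)$ as a standard Brownian motion at time $k$. The letter $B$ denotes a standard Brownian motion, and $c,C$ denote positive constants that may change from line to line. The maximal inequality for the martingale $\exp(xS_k-kx^2/2)$ gives

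$$\mathbb P\{|S_k|>kx\text{ for some }k\ge N\}\le2e^{-Nx^2/2}.\tag{3}$$

Our upper bound does not require flatness.

**Theorem 1** *Let $T_n>0$ and $\delta\in(0,1)$. Suppose that noiseless SA, started from any non-optimal solution in any of the first $n$ iterations, proposes an optimal solution within $H$ iterations with probability at least $1/2$. Then Algorithm A satisfies $\mathbb P\{\tau>n\}\le\delta$ under every sampling rule, provided that*

$$n\ge C_0|\Theta|H\left(1+\frac{H^2\sigma^2}{T_n^2}\right)\log\frac{4|\Theta|}{\delta},$$

*where $C_0$ is an absolute constant.*

**Proof.** Let $N=1+\lfloor128H^2\sigma^2T_n^{-2}\log(4|\Theta|/\delta)\rfloor$. By (3), with probability at least $1-\delta/2$, every average of at least $N$ observations is within $T_n/(8H)$ of its mean. Condition on a noise array with this property.

Split the first $n$ iterations into $J=\lfloor n/H\rfloor$ blocks of length $H$, ignoring any remainder. Call a block useful if it ends at or after $\tau$, or if it simulates a solution that has fewer than $N$ observations.

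In each block, couple Algorithm A with noiseless SA started from the same solution, using the same candidates and uniforms. When both compared solutions have at least $N$ observations, the acceptance probabilities differ by at most $1/(4H)$. Hence, given the past, each block is useful with probability at least $1/2-1/4$.

If $\tau>n$, at most $|\Theta|N$ blocks are useful. For large $C_0$ we have $J\ge8|\Theta|N$ and $J\ge32\log(2/\delta)$. The Chernoff bound then shows that this has probability at most $e^{-J/32}\le\delta/2$. ∎

### 3 TWO LOWER BOUNDS AND THE COOLING THRESHOLD

The *hub problem* has $m$ members $1,\dots,m$, a hub $h$, and an optimum $o$. We set $f(o)=1$, $f=0$ elsewhere, $\sigma_\theta=\sigma>0$ for all $\theta$, and $\theta_0=1$. Candidates are generated as follows.

- A member proposes $h$ with probability $1/2$, and otherwise a uniformly chosen other member.
- The hub proposes $o$ with probability $m^{-2}$, and otherwise a uniformly chosen member.
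- The optimum proposes $h$.

Here $g\le3m^2$, so the noiseless and fresh-sample algorithms have $\mathbb E\tau=O(m^2)$.

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Suppose that $N\le\exp(\exp(cm))$ and*

$$T_n\le\frac{c\sigma\sqrt{m/n}}{\log^2n}\quad\text{for }m\le n\le N.$$

*Then Algorithm A with the constant rule satisfies $\mathbb P\{\tau\le N\}\le Cm^{-1/2}$ on the hub problem.*

The hub is simulated so often that its estimate is too accurate to compete with the lucky members. A lucky member loses its luck when it is resampled, but there are not enough observations to resample all of them.

**Proof.** By scaling we take $\sigma=1$, and we may assume that $m$ is large. Run the algorithm without $o$, letting the hub always propose a uniform member. Mark each iteration independently with probability $m^{-2}$. Then $\tau$ has the law of the first marked iteration that starts at $h$.

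Put $n_0=\lceil m^{3/2}\rceil$. A mark occurs among the first $2n_0$ iterations with probability $O(m^{-1/2})$. It therefore suffices to show that, outside an event of probability $O(m^{-1/2})$, we have $\theta_n\ne h$ for $2n_0\le n\le N$.

There is an absolute $p>0$ such that, for all $A\ge1$,
$$\mathbb P\{B_t\ge1\text{ for }1\le t\le A\}\ge\mathbb P\{B_1\ge2\}\,\mathbb P\{\min_{t\le A}B_t>-1\}\ge p/\sqrt A.$$
Fix $A$ so large that $\alpha=p/(4\sqrt A)\ge32/A$. For $s=2^jn_0\le N$, $j\ge0$, put $k_s=s/(4m)$. Call a member $x$ *lucky at scale $s$* if $S_k(x)\ge\sqrt{k_s}$ for all $k\in[k_s,Ak_s]$. By scaling, members are independently lucky with probability at least $4\alpha$.

If $c$ is small, each of the following statements fails with probability $O(m^{-1/2})$.

(i) For $n\ge n_0$, we have $C_n(h)\ge n/4$ and $C_n(x)\ge n/(4m)$ for every member $x$. This follows from the Chernoff bound, since each iteration simulates these solutions with conditional probability at least $1/2$ and $1/(2m)$, respectively.

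(ii) For $n\ge n_0$, we have $U_n\ge n^{-2}$, and $|Z_i(\theta)|\le5\sqrt{\log n}$ for all $\theta$ and $i\le n$. This follows from a union bound over the events $U_n<n^{-2}$ and $|Z_i(\theta)|>3\sqrt{\log(mi)}$.

(iii) For $k\le N$, we have $|S_k(h)|\le\sqrt{mk}/(3A)$. There are $O(e^{cm})$ dyadic ranges of $k$, and each fails with probability at most $2e^{-m/(36A^2)}$.

(iv) At every scale, at least $2\alpha m$ members are lucky. There are $O(e^{cm})$ scales, and each fails with probability at most $e^{-\alpha m/2}$.

Call a member *high in iteration $n$* if its average after one further observation would be at least $\lambda_n=(2/A)\sqrt{m/n}$. Let $s<n\le\min\{2s,N\}$. At most $4s$ observations precede iteration $n$, so at most $32m/A\le\alpha m$ members have more than $Ak_s/2$ of them. By (i) and (iv), at least $\alpha m$ lucky members have between $k_s$ and $Ak_s/2$ observations. These members are high, because $\sqrt{k_s}/(Ak_s)\ge\lambda_n$.

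Given the noise array and the past, if at least $\alpha m$ members are high, then one of them is proposed with probability at least $\alpha/3$. Let $w_n=\lceil(6/\alpha)\log n\rceil$, so that $(1-\alpha/3)^{w_n}\le n^{-2}$. Outside a further event of probability $O(1/n_0)$, for each $n\in[2n_0,N]$ a high member is proposed in some iteration $i\in(n-w_n,n]$.

Let $v_n=\hat f_n(\theta_n)$. Whether or not that proposal is accepted, $v_i\ge\lambda_i\ge\lambda_n$. By (i) and (ii), in any iteration $k\ge n_0$ the new observation changes the estimate of the current solution by at most $40m\sqrt{\log k}/k$. An accepted move loses at most $2T_k\log k$. Since $m\le n^{2/3}$,

$$v_n\ge\lambda_n-C\frac{m\log^{3/2}n}{n}-\frac{42c}{\alpha}\sqrt{\frac mn}\ge\frac1A\sqrt{\frac mn}$$

for small $c$ and large $m$. By (i) and (iii), $\hat f_n(h)\le\frac{2}{3A}\sqrt{m/n}$. Hence $\theta_n\ne h$. ∎

For $T_n=n^{-a}$, Theorem 2 gives the following lower bounds on $\tau$, with probability tending to one:

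| Cooling exponent | Lower bound |
|---|---|
| $0<a<1/2$ | $m^{1/(1-2a)-o(1)}$ |
| $a=1/2$ | $\exp(cm^{1/4})$ |
| $a>1/2$ | $\exp(\exp(cm))$ |

The last bound also holds for geometric cooling and for $T_n\equiv0$, however small the fixed $\sigma>0$ is.

The hub problem relies on unequal sample sizes, so the leveling rule is a natural remedy. However, that rule fails on every graph of bounded degree, including the grid of Prudius and Andradóttir (2005).

**Theorem 3** *Suppose that each row of $Q$ has at most $d$ positive entries and that $\sigma_\theta=\sigma>0$ for all $\theta$. Suppose also that all solutions within $L$ steps of $\theta_0$ are non-optimal and have the same objective value. There are $c,C>0$, depending only on $d$, such that if*

$$T_n\le\frac{c\sigma}{\sqrt n\log n}\quad\text{for }L/2\le n\le e^{cL},$$

*then Algorithm A with the leveling rule satisfies $\mathbb P\{\tau\le e^{cL}\}\le C/L$.*

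**Proof.** We may assume that $L$ is large. Let $z_x(t)=B_x(t)/\sqrt t$, where $B_x$ is the Brownian motion that interpolates $S_k(x)$. Outside an event of probability $O(1/L)$, we have $U_n\ge n^{-2}$ for all $n\ge L/2$.

Suppose that $\tau\le e^{cL}$. Stop the trajectory when it first reaches distance $L$ from $\theta_0$, erase its loops, and keep the first $L$ steps. This gives a self-avoiding path $\theta_0=x_0,\dots,x_L$ whose steps were accepted in iterations $n_1<\dots<n_L\le e^{cL}$. Since $n_i\ge i$,

$$z_{x_i}(n_i)\ge z_{x_{i-1}}(n_i)-2c\quad\text{for }i\ge L/2.\tag{4}$$

Choose an integer $k\ge3$ with $(2/k!)^{1/(4k)}\le1/(8d)$. For independent copies $z_1,\dots,z_k$, consider the event that for each $i=2,\dots,k$ some $t\in[1,1+\delta]$ satisfies $z_i(t)\ge z_{i-1}(t)-2c$. Its probability tends to $1/k!$ as $\delta,c\downarrow0$. Fix $\delta$ and $c$ so that it is at most $2/k!$. By scaling, the same bound holds on each epoch $[(1+\delta)^j,(1+\delta)^{j+1})$. Decrease $c$ so that $J=\lfloor cL/\log(1+\delta)\rfloor\le L/(8k)$.

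There are at most $d^L\binom{L+J}{J}\le(4d)^L$ ways to choose the path and the epochs of its steps. Fix one. Form $\lfloor L/(2k)\rfloor$ disjoint groups of $k$ consecutive vertices in the second half of the path. At most $J$ groups have steps in more than one epoch, so at least $L/(4k)$ groups lie in a single epoch.

Different groups involve independent Brownian motions. Hence (4) has probability at most $(2/k!)^{L/(4k)}\le(8d)^{-L}$. The union over all choices has probability at most $2^{-L}$. ∎

Call a schedule *polynomial* for a sampling rule if there is an $A<\infty$ such that every flat problem satisfies
$$\mathbb P\{\tau\le(|\Theta|+H+\sigma)^A\}\ge1/2.$$
For noiseless SA, every schedule has this property.

**Theorem 4** *Let $R(n)=\max_{k\le n}kT_k^2$. Under either the constant rule or the leveling rule, a schedule is polynomial if and only if*

$$\liminf_{n\to\infty}\frac{\log R(n)}{\log n}>0.$$

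*In particular, $T_n=n^{-a}$ with $a\ge0$ is polynomial if and only if $a<1/2$.*

**Proof.** Suppose that $R(n)\ge n^\varepsilon$ for all large $n$. Put $s=|\Theta|+H+\sigma\ge3$ and $n=\lfloor s^A\rfloor$. For large $A$, some $k\le n$ satisfies
$$\frac{k}{1+T_k^{-2}}\ge\frac{n^\varepsilon}{1+T_1^2}\ge Cs^7,$$
where $C$ is any prescribed constant. Theorem 1 with $\delta=1/2$ then applies at iteration $k$.

If the condition fails, then $R(N)\le N^{o(1)}$ along some sequence $N\to\infty$.

For the constant rule, apply Theorem 2 with $\sigma=1$ and $m=\lceil c^{-2}(1+R(N))\log^4N\rceil$.

For the leveling rule, apply Theorem 3 to a flat path of $L+2$ solutions, with the start and the optimum at opposite ends and symmetric nearest-neighbor proposals. Take $L=\lfloor c^{-1}\log N\rfloor$ and $\sigma=c^{-1}(1+R(N))^{1/2}\log N$.

In both cases $|\Theta|+H+\sigma=N^{o(1)}$, while $\tau>e^{-c}N$ with probability tending to one. ∎

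### 4 AN EXACTLY SOLVABLE EXAMPLE

Let $\Theta=\{0,\dots,2L+1\}$ and $\theta_0=0$, with $f(2L+1)=1$ and $f=0$ elsewhere. Each neighbor is proposed with probability $1/2$, with a self-loop at each end. Let $\sigma_\theta=1$ for odd $\theta$ and $\sigma_\theta=0$ for even $\theta$. The noiseless and fresh-sample algorithms have $\mathbb E\tau=O(L^2)$.

**Theorem 5** *Apply Algorithm A with the constant rule to this problem, and let $L\to\infty$.*

*(a) For any fixed schedule with $\sum_nnT_n<\infty$,*
$$\frac{\log\tau}{\sqrt L}\Rightarrow\pi\max_{0\le t\le1}|B_t|.$$

*(b) If $T_n\equiv L^{-b}$ for a fixed $b>0$, then*
$$\frac{\log\tau}{\log L}\to\max\{2+b,\ \tfrac32+2b\}\quad\text{in probability.}$$

By (a), the search on the half-line covers a distance of order only $\log^2n$ in $n$ iterations. By (b), averaging changes the exponent at every polynomially small temperature, and there is a second transition at $T=L^{-1/2}$.

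We first take the temperature to be a constant $T\ge0$. Call solution $2j-1$ *gate $j$*. An iteration in which a gate is the current or the candidate solution is a *test* of that gate. Relative to the gate, the search is on the left, inside, or on the right.

Generate the $i$th test of a gate from its $i$th observation, a uniform variable $V_i$, and a fair choice of side. From outside, the search enters if $S_i/i\ge T\log V_i$. From inside, it leaves to the chosen side if $-S_i/i\ge T\log V_i$. The first test is made from the left, and each later test is made from the position in which the previous test ended. Thus each gate has an infinite *record* of tests, and different gates have independent records. This is where we use the exact evaluations.

A *run* is a maximal block of consecutive tests from outside. Let $r_0,r_1,\dots$ be the lengths of the runs. Run $0$ is on the left. Given all $Z_i$ and $V_i$, which determine when the search is inside, the sides of the other runs are independent and fair.

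Let $\Lambda^-(t)$ and $\Lambda^+(t)$ count the tests from the left and from the right among the first $t$ tests. Define
$$\kappa(w)=\max\{t:\Lambda^+(t)\le w\},\qquad\Phi(w)=\Lambda^-(\kappa(w)).$$
A subscript $j$ refers to gate $j$. Let $\nu_j(u)$ be the number of left proposals before the $u$th right proposal in the sequence of fair coins used at solution $2j$. It has mean $u$ and variance $2u$.

**Lemma 1** *Let $W_j$ be the number of left proposals made from $2j$ up to iteration $\tau$. Then*

$$W_L=\nu_L(1),\qquad W_{j-1}=\nu_{j-1}(\Phi_j(W_j)),\qquad\tau=1+W_0+\sum_{j=1}^L\kappa_j(W_j).\tag{5}$$

*Hence $X_k=W_{L-k}$ is a Markov chain whose transition $w\mapsto\nu(\Phi(w))$ is nondecreasing in $w$.*

**Proof.** The sums $S_i$ change sign infinitely often, so each record has infinitely many entries and infinitely many exits to each side. If $\tau$ were infinite, the rightmost solution visited infinitely often would therefore be left to the right infinitely often. This is impossible, so $\tau<\infty$.

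At iteration $\tau$, the search is to the right of gate $j$ and has tested it $W_j$ times from that side. It has therefore used $\kappa_j(W_j)$ tests, of which $\Phi_j(W_j)$ were from the left. Those are exactly the right proposals from $2j-2$, and the last proposal from $2j-2$ was one of them. Every iteration other than the last is a test of one gate or a self-loop at $0$. ∎

Let $\xi$ be a standard Cauchy variable, and let $F(x)=(2/\pi)\arctan\sqrt x$ be the distribution function of $\xi^2$. For $|\lambda|<1/2$ we have $\mathbb E|\xi|^{2\lambda}=1/\cos(\pi\lambda)$. In particular, $\log\xi^2$ has mean $0$ and variance $\pi^2$.

**Lemma 2** *For each $\varepsilon\in(0,1/10)$ there are $C,\gamma>0$ such that, for $w\ge1$ and $0\le T\le w^{-1/2-\varepsilon}$,*

$$\mathbb P\{\kappa(w)>w^{1+\varepsilon}\}\le Cw^{-\gamma},\qquad\sup_x|\mathbb P\{\Phi(w)\le xw\}-F(x)|\le Cw^{-\gamma}.$$

**Proof.** Write $S_i=B_i$, and give the negative excursions of $B$ independent fair sides. Let $\tilde\Lambda^\pm(t)$ be the times spent in right and left excursions up to time $t$. Put $\tilde\kappa(w)=\inf\{t:\tilde\Lambda^+(t)>w\}$ and $\tilde\Phi(w)=\tilde\Lambda^-(\tilde\kappa(w))$.

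As functions of the local time at zero, the left, right and positive occupation times are independent stable subordinators of index $1/2$, and the first two have the same law (see Barlow, Pitman, and Yor 1989). Normalize the local time so that these two have the law of $u^2/Z^2$ at time $u$, with $Z$ standard normal. The right occupation time then passes $w$ at a local time distributed as $\sqrt w|Z|$. It follows that

$$\tilde\Phi(w)\overset d=w\xi^2,\qquad\mathbb P\{\tilde\kappa(w)>xw\}\le Cx^{-1/2}.\tag{6}$$

We couple the two models. Take $w$ large and put
$$n=\lfloor w^{1+\varepsilon/100}\rfloor,\quad d=w^{1/2-\varepsilon/2},\quad D=w^{1/2-\varepsilon/8},\quad\Delta=w^{1-\varepsilon/16}.$$
Let $t_0=0$. Let $s_k$ be the first time after $t_{k-1}$ at which $B=-D$, and let $t_k$ be the first time after $s_k$ at which $B=-2d$. Consider the following conditions.

(i) For $i\le n$, the oscillation of $B$ on $[i-1,i]$ is at most $d$, and $T|\log V_i|<d/n$.

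(ii) Whenever $t_k\le n$, the path reaches $2d$ between $t_k$ and $s_{k+1}$.

(iii) At most $\Delta$ integers $i\le n$ have $|B_i|\le2D$.

Condition (i) fails with probability at most $Cn(e^{-d^2/8}+e^{-d/(nT)})$. For (ii), the upcrossing inequality bounds the expected number of $k$ with $t_k\le n$ by $C\sqrt n/D$, and each such $k$ fails with conditional probability at most $4d/D$. Condition (iii) fails with probability at most $4D\sqrt n/\Delta$, by Markov's inequality. All three bounds are $O(w^{-\gamma})$ for some $\gamma>0$.

Suppose that the conditions hold. By (i), the search is inside after test $i\le n$ if $S_i\ge d$, and outside if $S_i\le-d$. By (ii), the intervals $[s_k,t_k]$ with $s_k\le n$ lie in distinct negative excursions. They also correspond to distinct runs, none of which is run $0$.

Give each of these excursions the side of its run, and choose all other sides independently. If the conditions fail, choose all sides independently. Given $B$ and the $V_i$, the sides of the excursions are still independent and fair, so (6) holds.

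Under the conditions, if $i\le n$ and $|B_i|>2D$, then test $i$ and the interval $[i-1,i]$ contribute equally to $\Lambda^\pm$ and $\tilde\Lambda^\pm$. Hence $|\Lambda^\pm(t)-\tilde\Lambda^\pm(t)|\le\Delta$ for all integers $t\le n$. By (6), $\tilde\kappa(w+2\Delta)\le n$ outside an event of probability $O(w^{-\varepsilon/200})$. In that case $\kappa(w)<n$ and
$$\tilde\Phi(w-2\Delta)-\Delta\le\Phi(w)\le\tilde\Phi(w+\Delta)+\Delta.$$
The lemma follows because $F$ is Hölder continuous and $xF'(x)$ is bounded. ∎

Thus $\log X_k$ is approximately a centered random walk. The next lemma controls its behavior near zero by a Lyapunov function, in the manner of Lamperti (1962).

**Lemma 3** *Fix $\varepsilon\in(0,1/10)$. If $T=0$, let $Y_k=\log(1+X_k)$. If $T=1/\beta$ with $\beta$ large, let $Y_k=\log(1+\min\{X_k,\beta^{2-\varepsilon/2}\})$. There are a constant $\lambda>0$ and a nondecreasing function $\psi\ge0$ with $|\psi(y)-y|\le C$ for which the following holds. Given $X_k=w$, and with $y=\log(1+w)$, the increment $\eta=\psi(Y_{k+1})-\psi(Y_k)$ satisfies*

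$$ce^{-\lambda y}\le\mathbb E\eta\le Ce^{-\lambda y},\qquad\mathbb E\eta^2\ge c,\qquad\mathbb E\eta^4\le C.$$

*This holds for all $w$ if $T=0$, and for $w<\beta^{2-\varepsilon}$ if $T>0$. The constants do not depend on $T$. If $T=0$, then $\mathbb E\eta^2\to\pi^2$ as $w\to\infty$.*

**Proof.** We allow $\gamma\le1/2$ to decrease from line to line. Let $\zeta_w=\log(1+\nu(\Phi(w)))-\log(1+w)$. Lemma 2, with $\varepsilon/10$ in place of $\varepsilon$, applies to all $w\ge1$ if $T=0$, and to $1\le w\le2\beta^{2-\varepsilon/2}$ if $T>0$. It shows that $\Phi(w)\ge\sqrt w$ outside an event of probability $O(w^{-\gamma})$. For such values, Chebyshev's inequality gives $|\nu(\Phi)/\Phi-1|\le w^{-1/8}$ outside an event of probability $2w^{-1/4}$. Therefore

$$\sup_t|\mathbb P\{\zeta_w\le t\}-\mathbb P\{\log\xi^2\le t\}|\le C(1+w)^{-\gamma}.\tag{7}$$

Let $\zeta=Y_{k+1}-y$. When $T>0$ and $w<\beta^{2-\varepsilon}$, the cap in the definition of $Y$ affects only values of $\zeta_w$ above $\varepsilon y/4-C$. So (7) also holds for $\zeta$.

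Since $\zeta\ge-y$, (7) gives $\mathbb P\{\zeta<-t\}\le Ce^{-\gamma t}$. For the upper tail, let $w'=\lceil(1+w)e^{t/2}\rceil-1$. If $\zeta>t$ is possible, then (7) applies to $w'$, and monotonicity gives
$$\mathbb P\{\zeta>t\}\le\mathbb P\{\zeta_{w'}>t/2-1\}\le Ce^{-\gamma t/2}.$$

Taking the geometric mean of (7) and the tail bounds, the distribution functions of $\zeta$ and $\log\xi^2$ differ at $t$ by at most $Ce^{-\gamma y-\gamma|t|}$. Now fix $\gamma$ and put $\lambda=\gamma/2$. Integration shows that $\mathbb E\zeta$, $\mathbb E\zeta^2$ and $\mathbb Ee^{-\lambda\zeta}$ are within $Ce^{-\gamma y}$ of $0$, $\pi^2$ and $1/\cos(\pi\lambda)$, respectively.

The increasing function $\varphi(y)=y+e^{-\lambda y}$ therefore has drift
$$\left(\frac1{\cos(\pi\lambda)}-1\right)e^{-\lambda y}+O(e^{-\gamma y}).$$
Choose $y_0$ such that, for $y\ge y_0$, this drift is at least half its main term and $\mathbb P\{\zeta\ge1\}\ge c$. Let $\psi=(\varphi-\varphi(y_0))^+$. Taking the positive part adds a nonnegative amount of order $e^{-\gamma y}$ to the drift. This proves all the claims for $y\ge y_0$.

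For $y<y_0$ we have $\psi(y)=0$, so it suffices to show that $\mathbb P\{Y_{k+1}\ge y_0+1\}\ge c$. This holds because $\Phi(w)\ge r_0$, and because for $T\le1$ we have $r_0>t$ whenever $Z_i\le-1$ and $V_i>1/e$ for all $i\le t$. ∎

**Proof of Theorem 5(a).** First let $T\equiv0$. Write $\psi(Y_k)=\psi(Y_0)+M_k+A_k$, where $M$ is a martingale and $A$ is the sum of the drifts. By Lemma 3, $A$ is nondecreasing and $\psi(Y_k)^2$ has bounded drift. Hence
$$\mathbb E\sum_{k<L}e^{-\lambda Y_k}\le C\,\mathbb EA_L\le C\,\mathbb E\psi(Y_L)\le C\sqrt L.$$
So $Y$ spends a vanishing fraction of its time in each bounded set, and the conditional variances of the increments of $M$ average to $\pi^2$. These increments have bounded fourth moments. The martingale invariance principle (Hall and Heyde 1980) gives $M_{\lfloor Lt\rfloor}/\sqrt L\Rightarrow\pi B_t$ as processes on $[0,1]$.

Since $\psi\ge0$ and $A$ is nondecreasing, $\psi(Y_k)\ge M_k-\min_{i\le k}M_i$. Conversely, consider the last $i\le k$ with $Y_i\le L^{1/4}$, taking $i=0$ if there is none. This gives
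$$\psi(Y_k)\le M_k-\min_{i\le k}M_i+\psi(Y_0)+L^{1/4}+C+CLe^{-\lambda L^{1/4}}.$$
By Lévy's theorem, $B$ minus its running minimum has the law of $|B|$. Thus
$$\max_{k\le L}Y_k/\sqrt L\Rightarrow\pi\max_{t\le1}|B_t|.$$

By Lemma 2, with probability tending to one, $\kappa_j(2^i)\le2^{(1+\varepsilon)i}$ for all $j\le L$ and $i\ge L^{1/4}$. Then (5) gives
$$\max_kY_k\le\log\tau\le(1+\varepsilon)\max_kY_k+O(L^{1/4}).$$
Since $\varepsilon$ is arbitrary, this proves the claim for $T\equiv0$.

Now let $\sum nT_n<\infty$. Use the same gate variables and coins for all $L$ and for the zero-temperature search. Given the past, the sum $S_i$ tested in iteration $n$ has density at most $(2\pi)^{-1/2}$, and $i\le n$. A move that lowers the estimate is therefore accepted in iteration $n$ with probability at most $nT_n$. Almost surely, no such move is accepted after some iteration $n_1$ that does not depend on $L$.

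Gates $j>n_1$ then follow their zero-temperature records. Every other gate rejoins its zero-temperature record at the first test $i>n_1$ with $S_i>0$, so its functions $\Lambda^\pm$ change by a bounded amount. Equation (5) holds with these altered records, and $W_j$ is unchanged for $j\ge n_1$.

Almost surely $\nu_j(u)\sim u$, and $\log\kappa_j(w)\sim\log w$ by Lemma 2 and the Borel–Cantelli lemma. In both searches, the terms of $\tau$ with $j\le n_1$ therefore total at most $I(1+W_{n_1})^{1+\varepsilon}$, where $I$ is finite and does not depend on $L$. Both values of $\tau$ are at least $W_{n_1}$, so their logarithms differ by $o(\sqrt L)$ in probability. ∎

**Proof of Theorem 5(b).** Let $\beta=L^b$ and fix a small $\varepsilon>0$. Put
$$i_0=\lceil\beta^{2+\varepsilon}\rceil,\qquad i_1=\beta^{2-\varepsilon},\qquad\Gamma_k=k\beta+\sqrt k\,\beta^2.$$
We must show that $\tau=L^{1+o(1)}\Gamma_L$ in probability.

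Modify every gate so that, in tests $i>i_0$, the move is also accepted whenever $V_i\le1/e$. This changes a record only if $|S_i|>iT$ for some $i>i_0$. By (3), the probability that any of the $L$ records changes is at most $2Le^{-\beta^\varepsilon/2}\to0$. We may therefore work with the modified gates. For them, the part after test $i_0$ of any run, or of any stay inside, is dominated by a geometric variable with mean $e$.

*Step 1: the first run.* Let $\rho=\mathbb Er_0$. The first run ends no later than the first $i$ with $S_i\ge0$. Sparre Andersen's formula gives $\mathbb P\{r_0>t\}\le\binom{2t}{t}4^{-t}\le t^{-1/2}$, so $\rho\le C\sqrt{i_0}$.

For a lower bound, take $t=\lfloor i_1\rfloor$ and $\mu=2T\log t$, so that $\mu^2t\le1$ for large $L$. We have $r_0>t$ if the following three independent events occur:

- $V_i>t^{-2}$ for all $i\le t$;
- $B_1\le-2$;
- $B_{1+s}-B_1+\mu s<1$ for all $s\le t$.

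The first-passage time of $B_s+\mu s$ to $1$ has density $(2\pi s^3)^{-1/2}e^{-(1-\mu s)^2/(2s)}$. Integrating it over $[t,2t]$ shows that the third event has probability at least $ct^{-1/2}$. Hence

$$c\beta^{1-\varepsilon/2}\le\rho\le C\beta^{1+\varepsilon/2}.\tag{8}$$

*Step 2: one transition.* Let run $J$ contain the $(w+1)$st test from the right. Let $O$ be the number of tests in that run from this test onward. Put $\chi_k=1$ if run $k$ is on the left and $\chi_k=-1$ otherwise. Then

$$\Phi(w)-w=r_0+O+\sum_{k=1}^J\chi_kr_k.\tag{9}$$

Given the run lengths, $J$ is a stopping time for the sides. It is at most the index $J'$ of the $(w+1)$st right run. This index is independent of the lengths of the runs and stays, and $\|J'\|_2\le C(w+1)$. The sum in (9) therefore has mean zero. Also, $O$ is dominated by a geometric variable with mean $e$ if $w\ge i_0$, and by $i_0$ plus such a variable in any case.

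We use Burkholder's inequality in the form $\|\max_k|M_k|\|_4^2\le C\|\sum_k(M_k-M_{k-1})^2\|_2$. The parts of the runs within the first $i_0$ tests have total length at most $i_0$, so $\|\sum_{k\le J'}r_k^2\|_2\le C(i_0^2+w)$. Together with $\|\nu(u)-u\|_4\le C\sqrt u$, this gives, for $X'=\nu(\Phi(w))$,

$$\rho\le\mathbb EX'-w\le\rho+e+i_0\mathbf 1\{w<i_0\},\qquad\|X'-w\|_4\le C(i_0+\sqrt w).\tag{10}$$

Counting the runs and stays up to run $J'$ also gives $\mathbb E\kappa(w)\le i_0+C(w+1)$.

We next bound the variance from below. Let $t=i_1/4$. With probability at least $c$, we have $B_{\lfloor t\rfloor}\ge\sqrt t$, $B_s\le-\sqrt t$ on $[2t,4t]$, and $V_i>t^{-2}$ for all $i\le4t$. Since $1/(4\sqrt t)>2T\log t$ for large $L$, the search is then inside after test $\lfloor t\rfloor$ and outside after every test in $[2t,4t]$. So some run $k\ge1$ of length at least $t$ starts within the first $i_1$ tests. Choose the first such run.

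If $w\ge i_1$, moving this run from the right to the left increases $\Phi(w)$ by at least $r_k$. Conditioning on everything except its side gives

$$\operatorname{Var}X'\ge\operatorname{Var}\Phi(w)\ge c\,i_1^2\quad\text{for }w\ge i_1.\tag{11}$$

*Step 3: the upper bound.* Start the chain from $0$ or from $\nu(1)$, and let $M$ be its martingale part. By (10), considering the last visit below $i_0$ shows that, for $j\le k$,
$$X_j\le X_0+2i_0+k(\rho+e)+2\max_{i\le k}|M_i|.$$
Let $x=\max_{j\le k}\|X_j\|_4$, which is finite by (10). Burkholder's inequality and (10) give $x\le C(i_0\sqrt k+k\rho+\sqrt{kx})$. With (8), this yields

$$\max_{j\le k}\|X_j\|_4\le C\beta^\varepsilon\Gamma_k.\tag{12}$$

Since $W_j$ is independent of the record of gate $j$, (5) gives $\mathbb E\tau\le C\beta^\varepsilon L\Gamma_L$. The upper bound follows from Markov's inequality.

*Step 4: the lower bound.* Start the chain from $0$ and take $k=\lfloor L\beta^{-15\varepsilon}\rfloor$, with $\varepsilon$ so small that $15b\varepsilon<1/2$. We claim that $\mathbb EX_k\ge\beta^{-6\varepsilon}\Gamma_k$ for large $L$. If $k\beta\ge\sqrt k\beta^2$, this follows from $\mathbb EX_k\ge k\rho$ and (8).

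Otherwise, apply Lemma 3 to the unmodified chain. Until $X$ reaches $[i_1,\infty)$, the process $\psi(Y)^2$ has drift at least $c$, and it never exceeds $C\log^2L$. So from any state, $X$ reaches $[i_1,\infty)$ within $C\log^2L$ steps with probability at least $1/2$. For the modified chain this probability is at least $1/3$.

By (10) and (11), $X^2$ is a submartingale with drift at least $c\,i_1^2$ on $[i_1,\infty)$. Hence $\mathbb EX_k^2\ge c\,i_1^2k/\log^2L$. Hölder's inequality gives $\mathbb EX_k\ge\|X_k\|_2^3/\|X_k\|_4^2$, and the claim follows from (12).

Let $\Sigma=X_{k+1}+\dots+X_{2k}$. Since $\mathbb EX_j$ increases in $j$, we have $\mathbb E\Sigma\ge k\beta^{-6\varepsilon}\Gamma_k$. By (12), $\|\Sigma\|_2\le Ck\beta^\varepsilon\Gamma_k$. The Paley–Zygmund inequality gives
$$\mathbb P\{\Sigma\ge\tfrac12k\beta^{-6\varepsilon}\Gamma_k\}\ge c\beta^{-14\varepsilon}.$$

By monotonicity, this bound holds from every starting state. The chain of Lemma 1 contains at least $c\beta^{15\varepsilon}$ disjoint stretches of $2k$ steps. With probability tending to one, at least one of them attains this bound, and then
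$$\tau\ge\sum_jW_j\ge c\beta^{-36\varepsilon}L\Gamma_L.$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

### 5 CONCLUSION

Averaging limits how fast SA can be cooled, even when there is no barrier to climb. For Gaussian noise and the two sampling rules studied here, the limit for power-law schedules is $n^{-1/2}$. With slower cooling, the time needed to find an optimal solution of a flat problem is polynomial. With faster cooling, it can be exponential under the leveling rule and doubly exponential under the constant rule, on problems where fresh samples need only polynomial time.

Two limitations remain. First, Theorem 1 bounds the time until an optimal solution is simulated, not the time needed to certify it. Second, our lower bounds for the constant rule use either a nonsymmetric candidate matrix (Theorem 2) or unequal variances (Theorem 5). We conjecture that $\log\tau$ is also of order $\sqrt L$ at zero temperature on a path with equal variances. We have not proved this, since the records of neighboring solutions are then dependent.
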